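# A SHORT PROOF OF THE ORACLE APPROXIMATION FOR NORMAL-SCORE CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Gaussian copula model with $p$ variables and $n$ observations, the normal-score correlation matrix is computed from ranks, while the Pearson correlation matrix of the latent Gaussian sample is an unobservable oracle. A recent theorem states that, with high probability, the max-norm distance between the two is at most of order $(\log p+\log\log n)/n$. The known proof expands both matrices around the population correlation matrix and imports a Wasserstein rate for Gaussian empirical measures. We prove the full theorem without the expansions and without the imported rate. The main step is to regress each score column on its own latent column. The fitted vectors have exactly the oracle correlations, so one identity between inner products compares the two matrices. The residuals are controlled by the distance from Gaussian order statistics to their scores, which we bound directly on the logit scale. The deepest result used without proof is Gaussian concentration.

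## 1 INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a $p$-dimensional Gaussian copula model. That is, for some unknown strictly increasing functions $f_1,\dots,f_p$,

$$Z_i=(f_1(X_{i1}),\dots,f_p(X_{ip}))^\top\sim N_p(0,\Sigma),\qquad \mathrm{diag}(\Sigma)=\mathbf 1. \tag{1}$$

Write $R_{ij}$ for the rank of $X_{ij}$ within the $j$th variable. The scores, their mean square and the normal-score correlation matrix are

$$q_r=\Phi^{-1}\Big(\frac r{n+1}\Big),\qquad \gamma_n=\frac1n\sum_{r=1}^nq_r^2,\qquad \widehat\Sigma^{\mathrm{NS}}_{jk}=\frac1{n\gamma_n}\sum_{i=1}^nq_{R_{ij}}q_{R_{ik}}. \tag{2}$$

Klaassen & Wellner (1997) proved that this estimator is efficient in the bivariate model. In high dimension, Liu et al. (2009) analyzed a Winsorized version, and Zhao & Genest (2019) gave an entrywise expansion of (2) itself. Anonymous (2026, Theorem 2.1) compared it with the Pearson correlation matrix $\widehat R^G$ of $Z_1,\dots,Z_n$ and obtained the high-probability bound

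$$\big\|\widehat\Sigma^{\mathrm{NS}}-\widehat R^G\big\|_{\max}\lesssim\frac{\log p+\log\log n}{n}.$$

The restricted-eigenvalue and sparse-estimation results of that paper are derived from this bound. The preprint of Zhao (2026) proves the bound by the same route and also shows that the $\log\log n$ term is necessary. We know of no other proof.

That route has three parts. The first bounds the distance between a score column and its latent column. It uses the Wasserstein rate of Bobkov & Ledoux (2019, Corollary 6.14) and a separate transport estimate for the score grid. The second expands $\widehat\Sigma^{\mathrm{NS}}-\Sigma$ into an average of influence functions and a remainder. The third finds the same average in $\widehat R^G-\Sigma$. This requires Bernstein's inequality, a bound on the sample means and a Taylor expansion in the sample variances, and the range where that expansion fails is treated separately.

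Our proof starts from the invariance of Pearson correlation under increasing affine maps. We may replace each latent column by the affine image that best fits its score column, and the oracle does not change. The error that remains is a least-squares residual, so it is orthogonal to the latent column. This gives a deterministic inequality between the two sample matrices (Proposition 3.2), which takes the place of both expansions. We also replace the transport argument. On the logit scale, the difference between a Gaussian order statistic and its score is distributed as a difference of logarithms of two gamma variables with mean one. Their second moments give the $\log\log n$ bound after one summation.

Two ideas are taken from Anonymous (2026): applying Gaussian concentration to the distance between a score column and its latent column, and conditioning on one column to make a cross term Gaussian. Both steps are carried out in full below. Regression between ordered observations and normal scores is classical in tests of normality (Shapiro & Wilk, 1965; de Wet & Venter, 1972). The order of our mean-square bound is also known (Bobkov & Ledoux, 2019; Berthet & Fort, 2020), and Karamikabir & Arashi (2026) use a bound on the same distance in an operator-norm comparison. Our derivation of it is related to that of Boucheron & Thomas (2012), who bound variances of order statistics through exponential samples and hazard rates. Berthet & Fort (2020) use logarithms of gamma variables to approximate the extreme order statistics. With the logit, the representation is exact at every rank and covers bias and variance together.

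**Roadmap.** Section 2 states the theorem. Section 3.1 gives the bound for one column, and Section 3.2 proves the regression inequality and the theorem. Section 4 comments on the argument. Appendix A proves the column bound.

**Notation.** We write $[p]=\{1,\dots,p\}$ and $\|H\|_{\max}=\max_{j,k}|H_{jk}|$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the all-ones vector is $\mathbf 1$, and $P_n=I_n-n^{-1}\mathbf 1\mathbf 1^\top$. The standard normal distribution function and density are $\Phi$ and $\phi$. The letter $C$ stands for a positive universal constant, not always the same one. We use $a\lesssim b$ or $b\gtrsim a$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$.

## 2 MAIN RESULT

Assume (1) with $n\ge3$ and $p\ge2$. Denote the $j$th latent column and the $j$th score column by

$$z_j=(Z_{1j},\dots,Z_{nj})^\top,\qquad s_j=(q_{R_{1j}},\dots,q_{R_{nj}})^\top.$$

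We work on the event, of probability one, that no latent column has ties. The two matrices to be compared have entries

$$\widehat\Sigma^{\mathrm{NS}}_{jk}=\frac{\langle s_j,s_k\rangle}{n\gamma_n},\qquad \widehat R^G_{jk}=\frac{\langle P_nz_j,P_nz_k\rangle}{\|P_nz_j\|\,\|P_nz_k\|}.$$

**Theorem 2.1** (Oracle approximation; Anonymous, 2026)**.** *There is a universal constant $C$ such that, for every $t\ge0$, the inequality*

$$\big\|\widehat\Sigma^{\mathrm{NS}}-\widehat R^G\big\|_{\max}\le C\,\frac{\log p+t+\log\log n}{n}$$

*holds with probability at least $1-3e^{-t}$.*

No relation among $n$, $p$ and $t$ is assumed, and $\Sigma$ may be singular.

## 3 PROOF OF THE MAIN RESULT

### 3.1 NORMAL-SCORE COUPLING

Because $f_j$ preserves ranks, $s_j$ lists the scores in the same order as the entries of $z_j$. In particular, $s_j$ is a function of $z_j$. Moreover,

$$\langle s_j,\mathbf 1\rangle=0,\qquad \|s_j\|^2=n\gamma_n\gtrsim n. \tag{3}$$

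The first relation follows from $q_{n+1-r}=-q_r$. For the lower bound, at least $\lfloor(n+1)/4\rfloor\ge n/8$ of the scores are at most $\Phi^{-1}(1/4)<0$.

Define the column errors and their maximum by

$$D_j=\|s_j-z_j\|,\qquad D=\max_{j\in[p]}D_j.$$

**Lemma 3.1** (Column error)**.** *There is a universal constant $C_0$ such that, for every $j\in[p]$ and $x\ge0$,*

$$\mathbb P\big\{D_j>C_0\sqrt{\log\log n}+\sqrt{2x}\big\}\le e^{-x}.$$

The proof is in Appendix A.

### 3.2 PROOF OF THEOREM 2.1

Regress $s_j$ on $z_j$ with an intercept. That is, write

$$s_j=h_j+u_j,$$

where $h_j$ is the orthogonal projection of $s_j$ onto $\mathrm{span}\{\mathbf 1,z_j\}$. The residual $u_j$ is a function of $z_j$. Since $z_j$ lies in this span,

$$\langle u_j,z_j\rangle=0,\qquad \|u_j\|\le D_j. \tag{4}$$

**Proposition 3.2** (Regression inequality)**.** *For every sample without ties,*

$$n\gamma_n\big\|\widehat\Sigma^{\mathrm{NS}}-\widehat R^G\big\|_{\max}\le4D^2+2\max_{j,k}|\langle u_j,z_k\rangle|. \tag{5}$$

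*Proof.* As $s_j$ is centered, $h_j=\langle s_j,z_j\rangle P_nz_j/\|P_nz_j\|^2$. The coefficient is nonnegative, because $s_j$ and $z_j$ are ordered alike:

$$2n\langle s_j,z_j\rangle=\sum_{i,l=1}^n(q_{R_{ij}}-q_{R_{lj}})(Z_{ij}-Z_{lj})\ge0.$$

Hence $\langle h_j,h_k\rangle=\|h_j\|\,\|h_k\|\,\widehat R^G_{jk}$. Writing the left side as $\langle s_j-u_j,s_k-u_k\rangle$ and rearranging gives

$$n\gamma_n\big(\widehat\Sigma^{\mathrm{NS}}_{jk}-\widehat R^G_{jk}\big)=\langle u_j,s_k\rangle+\langle u_k,s_j\rangle-\langle u_j,u_k\rangle-\big(n\gamma_n-\|h_j\|\,\|h_k\|\big)\widehat R^G_{jk}. \tag{6}$$

By (4) and the Cauchy–Schwarz inequality, the first two terms are within $D^2$ of $\langle u_j,z_k\rangle$ and $\langle u_k,z_j\rangle$ respectively, and $|\langle u_j,u_k\rangle|\le D^2$. By Pythagoras' theorem, $\|h_j\|^2$ and $\|h_k\|^2$ lie in $[n\gamma_n-D^2,\,n\gamma_n]$, and so does their geometric mean $\|h_j\|\,\|h_k\|$. Since $|\widehat R^G_{jk}|\le1$, the last term of (6) is at most $D^2$ in absolute value. Adding the four bounds gives (5). □

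It remains to bound the right side of (5). By (1), the vector $z_k-\Sigma_{jk}z_j$ is independent of $z_j$ and has law $N_n(0,(1-\Sigma_{jk}^2)I_n)$. By (4),

$$\langle u_j,z_k\rangle=\langle u_j,\,z_k-\Sigma_{jk}z_j\rangle.$$

Given $z_j$, this is a centered Gaussian variable, possibly degenerate, with variance at most $D_j^2$. The Gaussian tail bound, averaged over $z_j$, yields

$$\mathbb P\big\{|\langle u_j,z_k\rangle|>D_j\sqrt{2x}\big\}\le2e^{-x},\qquad x\ge0. \tag{7}$$

Take $x=t+2\log p$ and $b=C_0\sqrt{\log\log n}+\sqrt{2x}$. Apply Lemma 3.1 to every column and (7) to every pair. Outside an event of probability at most $(p+2p^2)e^{-x}\le3e^{-t}$, we have $D\le b$ and $\max_{j,k}|\langle u_j,z_k\rangle|\le b^2$. Then (5) and (3) give

$$\big\|\widehat\Sigma^{\mathrm{NS}}-\widehat R^G\big\|_{\max}\le\frac{6b^2}{n\gamma_n}\lesssim\frac{\log p+t+\log\log n}{n},$$

which is Theorem 2.1. □

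## 4 DISCUSSION

The expansions disappear because we use the residual $u_j$ in place of the raw error $s_j-z_j$. The raw error satisfies

$$2\langle s_j-z_j,z_j\rangle=n\gamma_n-\|z_j\|^2-D_j^2,$$

and the right side fluctuates on the scale $\sqrt n$. An argument based on it therefore meets a term of order $n^{-1/2}$ in the correlation, which must be cancelled against the normalization of the oracle. For the residual, the corresponding inner product is zero. The latent sample means and variances are absorbed by the regression and never need to be bounded.

Anonymous (2026) obtains restricted-eigenvalue bounds, the max-norm rate and the applications by combining Theorem 2.1 with facts about the Gaussian oracle, so those deductions apply unchanged. The influence-function expansion in Proposition 3.4 of that paper is of separate interest. We neither use it nor reprove it.

## REPRODUCIBILITY STATEMENT

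Section 3 and Appendix A contain the whole proof. Besides elementary inequalities and basic properties of Gaussian vectors, it uses the three textbook facts stated at the start of Appendix A.

## A PROOFS FOR SECTION 3.1

We first compare distances on the Gaussian and logit scales, then bound the mean square of a column error, and finally deduce Lemma 3.1. Let $G\sim N_n(0,I_n)$, with ordered entries $G_{(1)}<\dots<G_{(n)}$. We use three standard facts.

1. *Mills' ratio.* As $x\to\infty$, $x\Phi(-x)/\phi(x)\to1$.
2. *Uniform order statistics* (David & Nagaraja, 2003). With $r'=n+1-r$, the variable $\Phi(G_{(r)})$ has the $\mathrm{Beta}(r,r')$ law. This is the law of $\Gamma_r/(\Gamma_r+\Gamma'_{r'})$ for independent gamma variables $\Gamma_r,\Gamma'_{r'}$ with shapes $r,r'$ and unit scale.
3. *Gaussian concentration* (Boucheron et al., 2013, Theorem 5.6). If $g:\mathbb R^n\to\mathbb R$ is 1-Lipschitz and $x\ge0$, then $\mathbb P\{g(G)>\mathbb Eg(G)+\sqrt{2x}\}\le e^{-x}$.

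**Lemma A.1** (Logit inequality)**.** *Let $L(x)=\log\{\Phi(x)/\Phi(-x)\}$. For all real $x$ and $y$,*

$$(x-y)^2\lesssim\frac{\{L(x)-L(y)\}^2}{1+|L(y)|}.$$

*Proof.* The derivative $L'(v)=\phi(v)/\{\Phi(v)\Phi(-v)\}$ is positive, continuous and even, and $L'(v)/v\to1$ as $v\to\infty$ by Fact 1. Hence $L'(v)\asymp1+|v|$ on $\mathbb R$.

For $x\ne y$, the average of $|v|$ over the interval between $x$ and $y$ is $(|x|+|y|)/2$ if $xy\ge0$, and $(x^2+y^2)/\{2(|x|+|y|)\}$ otherwise. In either case it is at least $(|x|+|y|)/4$. Integrating $L'$ and using $L(0)=0$, we obtain

$$|L(x)-L(y)|\gtrsim(1+|y|)\,|x-y|,\qquad 1+|L(y)|\lesssim(1+|y|)^2.$$

Square the first inequality and apply the second. □

**Lemma A.2** (Mean-square column error)**.** *For $n\ge3$,*

$$\sum_{r=1}^n\mathbb E(G_{(r)}-q_r)^2\lesssim\log\log n.$$

*Proof.* By (2), $L(q_r)=\log(r/r')$. Fact 2 therefore gives

$$L(G_{(r)})-L(q_r)\overset{d}{=}\log\frac{\Gamma_r}{r}-\log\frac{\Gamma'_{r'}}{r'}. \tag{8}$$

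For $r\ge2$ we have $\mathbb E\Gamma_r=r$ and $\mathbb E\Gamma_r^{-1}=1/(r-1)$, so the inequality $v^2\le e^v+e^{-v}-2$ yields

$$\mathbb E\log^2\frac{\Gamma_r}r\le\mathbb E\Big(\frac{\Gamma_r}r+\frac r{\Gamma_r}-2\Big)=\frac1{r-1}.$$

For $r=1$ the left side is the finite constant $\int_0^\infty e^{-w}\log^2w\,dw$. Thus $\mathbb E\log^2(\Gamma_r/r)\lesssim1/r$ for every integer $r\ge1$. By (8) and Lemma A.1,

$$\mathbb E(G_{(r)}-q_r)^2\lesssim\frac{1/r+1/r'}{1+|\log(r'/r)|}.$$

The right side is symmetric in $r$ and $r'$, so up to a factor of two it suffices to sum over $r\le r'$. For these ranks the numerator is at most $2/r$. Also $r'\ge n/2$, so the denominator is at least $1-\log2+\log(n/r)\gtrsim\log(en/r)$. Since $w\mapsto w\log(en/w)$ is increasing on $[1,n]$,

$$\sum_{r=1}^n\mathbb E(G_{(r)}-q_r)^2\lesssim\sum_{r=1}^n\frac1{r\log(en/r)}\le1+\int_1^n\frac{dw}{w\log(en/w)}=1+\log\log(en).$$

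For $n\ge3$, the last expression is at most $C\log\log n$. □

*Proof of Lemma 3.1.* Let $g(z)$ be the Euclidean distance from $z\in\mathbb R^n$ to the set of all permutations of $(q_1,\dots,q_n)$. As a distance function, $g$ is 1-Lipschitz. By the rearrangement inequality, the distance is attained by the permutation ordered like $z$, so

$$g(z)^2=\sum_{r=1}^n(z_{(r)}-q_r)^2.$$

In particular $D_j=g(z_j)$, and $z_j$ has the law of $G$. Jensen's inequality and Lemma A.2 give $\mathbb Eg(G)\le C_0\sqrt{\log\log n}$ for a universal constant $C_0$. The lemma now follows from Fact 3. □
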